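\documentclass[conference,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\para}[1]{\smallskip\noindent\textbf{#1:}\ }
\newcommand{\Seg}{\textsc{Segment}}
\newcommand{\omg}{\omega_0}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{Balanced Partitioning of Strassen's Algorithm\\ on Arbitrary Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Ballard et al.\ asked for a technique that does for an arbitrary architecture what cache-oblivious recursion does for a memory hierarchy. Tang and Gao took a step in this direction. They partitioned Strassen's algorithm among any $p=o(n)$ identical processors of a shared-memory machine, with optimal cache complexity and with loads that agree up to lower-order terms.

We extend their theorem to arbitrary processor loads and arbitrary networks, for $n$ a power of two. We list the operations of Strassen's algorithm in one fixed order and give each processor a contiguous segment. Every prescribed load is met exactly. On identical processors the arithmetic time is $W/p+O(\log n)$ for every $p\le W$, where $W$ is the operation count, and the earlier cache bound is kept up to an additive $O(\log^2 n)$ per processor.

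Our main result is an explicit formula that gives, up to an absolute constant, the least possible data movement (words times distance) for every network with symmetric distances and every load vector. Our partition attains it after a suitable numbering of the processors. The same partition is optimal up to a constant on all links of a tree network at once. With splittable routes, its congestion is asymptotically optimal on meshes and tori of fixed dimension with equal loads, and within $O(\log^2N\log\log N)$ of optimal on every $N$-node network. Throughout, optimality is among schedules with the same loads and no recomputation, and the local memories of a network are not capped.
\end{abstract}

\section{Introduction}

\begin{table*}[t]
\centering
\begin{tabular}{llll}
\toprule
Algorithm & Machine & Arithmetic time & Communication\\
\midrule
CAPS \cite{CAPS} & flat, identical, $p=7^j$ & $W/p$ & $O(n^2/p^{\theta})$ words per processor, given enough memory\\
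PACO \cite{TangGao} & flat, identical, $p=o(n)$ & $O(W/p)$, lower-order imbalance & $O(Q^*)$ misses per processor\\
\midrule
Corollary~\ref{cor:equal} & flat, identical, $p\le W$ & $W/p+O(\log n)$ & $O(Q^*+\log^2n)$ misses per processor\\
Theorems~\ref{thm:upper}, \ref{thm:lower} & any distances, any loads & $T^*+O(\log n/s_{\min})$ & words $\times$ distance $\Theta(\Phi)$, optimal\\
Theorem~\ref{thm:links}(a) & any tree, any loads & $T^*+O(\log n/s_{\min})$ & optimal on every link\\
Theorem~\ref{thm:links}(b) & mesh or torus, identical & $W/p+O(\log n)$ & congestion $\Theta(n^2/p^\theta+n^2/p^{1-1/D})$, optimal\\
Theorem~\ref{thm:links}(c) & any graph, any loads & $T^*+O(\log n/s_{\min})$ & congestion within $O(\log^2N\log\log N)$ of optimal\\
\bottomrule
\end{tabular}
\smallskip
\caption{Our results and the closest earlier ones. Here $\omg=\log_27$, $\theta=2/\omg$, $Q^*=n^{\omg}/(pLZ^{\omg/2-1})+n^2/(Lp^\theta)$ for cache size $Z$ and line size $L$, $T^*=\max_vw_v/s_v$ for loads $w_v$ and speeds $s_v$, and $D$ is the fixed dimension of the mesh. ``Optimal'' means up to a constant factor among schedules with the same loads and no recomputation.}
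\label{tab:main}
\end{table*}

A cache-oblivious algorithm \cite{FLPR} uses one order of operations for every memory hierarchy. Ballard et al.\ \cite[Sect.~6]{BDHS} posed the problem of finding a comparable technique for an arbitrary architecture. We study this problem for Strassen's algorithm \cite{Strassen}, which multiplies $n$-by-$n$ matrices in $W=\Theta(n^{\omg})$ operations, where $\omg=\log_27$.

Earlier work falls into two lines. The first designs algorithms for \emph{flat} machines, in which all processors are equally far apart. The algorithm of McColl and Tiskin \cite{McCollTiskin} and the CAPS algorithm \cite{CAPS,Lipshitz} attain the bandwidth lower bounds of \cite{BDHS,Scaling} when the processor count fits the $7$-way recursion. Tang and Gao \cite{TangGao} removed this requirement with a Processor-Aware but Cache-Oblivious (PACO) partition. For $p=o(n)$ identical processors with caches of size $Z$ and lines of size $L$, their theorem gives time $O(n^{\omg}/p)$, space $O(p^{1-2/\omg}n^2)$, and
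\[
O\Big(\frac{n^{\omg}}{pLZ^{\omg/2-1}}+\frac{n^2}{Lp^{2/\omg}}\Big)
\]
cache misses per processor. They remark that their scheme extends to unequal speeds. Their analysis does not involve the shape of a network.

The second line studies machines that are not uniform. Ballard, Demmel and Gearhart \cite{Hetero} gave tight bounds for classical multiplication on heterogeneous processors around a shared memory. Ballard et al.\ \cite{Contention} showed that on networks such as tori the links can force a higher cost than the per-processor bounds predict, for fast matrix multiplication among other problems. Minimizing the traffic of each processor is therefore not enough. We know of no earlier matching upper and lower bounds for Strassen's algorithm on a general network.

\para{Contributions (Table~\ref{tab:main})}
Let $n$ be a power of two and let $\theta=2/\omg\approx0.712$. Prescribe for each processor $v$ a load of $w_v$ operations, with $\sum_vw_v=W$. Let $d_m(v)$ be the least radius around $v$ within which the processors have total load at least $m$. Define
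\begin{equation}\label{eq:phi}
\Phi=\sum_v w_v\sum_{m=1}^{W}\frac{d_m(v)}{m^{2-\theta}} .
\end{equation}
Our main result is that, for any symmetric distances and with uncapped local memories, \emph{the minimum data movement over all schedules with these loads and no recomputation is $\Theta(\Phi)$} (Theorems~\ref{thm:upper} and~\ref{thm:lower}). The constants do not depend on $n$, $p$, the loads or the network. On a flat machine with $p\ge2$ equal loads, $\Phi=\Theta(p^{1-\theta}n^2)$, which is the known memory-independent bound summed over the processors.

One list of the operations, depending only on $n$, attains this bound on every machine. The loads determine where the list is cut, and the network affects only the order in which the processors receive the pieces. Theorem~\ref{thm:links} derives bounds on link congestion from the same list.

The construction also strengthens the theorem of Tang and Gao in its own model (Theorem~\ref{thm:exec}). Loads are exact, the waiting time is an additive $O(\log n)$, the range $p=o(n)$ grows to $p\le W$, and every processor may have its own speed and cache. The cache bound assumes a recursive matrix layout and has an additive $O(\log^2n)$ term, which is absorbed when $p,L\le n$.

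\section{Models}\label{sec:model}

\para{Computation}
Let $n=2^k$ with $k\ge1$. Strassen's algorithm splits $A$, $B$ and $C=AB$ into quadrants and forms
\begin{align*}
X_1&=A_{00}+A_{11}, & Y_1&=B_{00}+B_{11},\\
X_2&=A_{10}+A_{11}, & Y_2&=B_{00},\\
X_3&=A_{00}, & Y_3&=B_{01}-B_{11},\\
X_4&=A_{11}, & Y_4&=B_{10}-B_{00},\\
X_5&=A_{00}+A_{01}, & Y_5&=B_{11},\\
X_6&=A_{10}-A_{00}, & Y_6&=B_{00}+B_{01},\\
X_7&=A_{01}-A_{11}, & Y_7&=B_{10}+B_{11}.
\end{align*}
It computes $M_r=X_rY_r$ recursively, and then
\begin{align*}
C_{00}&=M_1+M_4-M_5+M_7, & C_{01}&=M_3+M_5,\\
C_{11}&=M_1+M_3-M_2+M_6, & C_{10}&=M_2+M_4.
\end{align*}
A \emph{subproblem of height $h$} is a recursive call on $2^h$-by-$2^h$ matrices. Those of height $0$ are the scalar multiplications. Subtractions count as additions, and copies are not operations.

Matrices are indexed and stored in Morton order, that is, recursively by quadrants. For a subproblem $P$ of height $h\ge1$ and $0\le e<4^{h-1}$, the \emph{gadget} $(P,e)$ consists of the $18$ scalar additions that the formulas above perform on entry $e$. Ten \emph{encoding} additions form the $X_r$ and $Y_r$, and eight \emph{decoding} additions form the $C_{ij}$. The gadget and its additions have height $h$. There are $7^{k-h}4^{h-1}$ gadgets of height $h$, so the number of operations is
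\[
W=7^{k+1}-6\cdot4^k .
\]
Note that $7^\theta=4$ and $W^\theta=\Theta(n^2)$.

A \emph{schedule} executes every operation exactly once, on one of $p$ processors. The \emph{load} $w_v\ge1$ of processor $v$ is the number of operations it executes. Each of them takes time $1/s_v$, and $s_{\min}=\min_vs_v$. As in \cite{TangGao}, computation and communication are counted separately. The time $T^{\max}_p$ includes arithmetic and waiting for other operations, but not data movement.

\para{Shared memory}
We use the ideal distributed cache model \cite{FrigoStrumpen}, except that the caches may differ. Processor $v$ has a private cache of size $Z_v$ with lines of size $L_v$ and optimal replacement. We assume that $Z_v/L_v$ exceeds a suitable constant. As in \cite{TangGao}, caches do not interfere and false sharing is ignored.

\para{Networks}
A network is a finite set of nodes with a pseudometric $d$. Some nodes are processors, and every node may store and relay values. A word holds one value, and sending it from $a$ to $b$ costs $d(a,b)$. The \emph{cost} of a schedule is the sum over all its transmissions. Local memories are not capped.

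Our algorithm starts with one copy of each input entry, in a layout of its choice. Our lower bound allows every processor to have all inputs for free. Neither prescribes where the outputs end.

\section{Algorithm Design and Analysis}

\para{General algorithm}
The algorithm \Seg{} writes the $W$ operations in a fixed list (Section~\ref{sec:list}) and numbers the processors (Section~\ref{sec:number}). It cuts the list into consecutive segments whose lengths are the loads, taken in the order of that numbering. Each processor executes its own segment (Section~\ref{sec:exec}). The list decides only who executes an operation, not when.

\para{Invariant}
Any set of consecutively numbered processors with total load $x$ exchanges $O(\min\{x,W-x\}^\theta)$ words with the other processors. Corollary~\ref{cor:cut} shows that no schedule does asymptotically better for any set of load $x$.

\para{Comparison with earlier partitions}
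The pruned BFS of \cite{TangGao} deals out whole subproblems round-robin and bounds the traffic of each processor. On a network we need a bound for groups of processors of all sizes. We keep their idea that a processor should own subproblems of geometrically decreasing size. As in CAPS \cite{CAPS}, the additions of a large subproblem are spread entrywise over the processors working below it. Cutting a locality-preserving order into segments is familiar from space-filling curves \cite{WarrenSalmon,SFC}.

\subsection{The List of Operations}\label{sec:list}

Give the multiplications the \emph{positions} $0,\dots,7^k-1$ in depth-first order. A subproblem $P$ of height $h\ge1$ then covers a range $[a,a+7^h)$. Divide this range into $4^{h-1}$ half-open \emph{windows} of length
\[
b_h=4\,(7/4)^h ,
\]
numbered from $0$. Place the gadget $(P,e)$ at the first odd multiple of $2^{\lfloor h/2\rfloor}$ in window $e$. There is one because $b_h\ge2\cdot2^{\lfloor h/2\rfloor}$. Sort all operations by position, breaking ties in a fixed way.

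The odd multiples keep gadgets of many different heights from crowding together. A position holds at most one gadget of each height, and it determines $\lfloor h/2\rfloor$. Hence it holds one multiplication and at most two gadgets.

Values travel as follows. The addition that forms an entry of $X_1$ also passes on its two operands, as entries of $X_3$ and $X_4$. Likewise, the addition for $Y_1$ passes on $Y_2$ and $Y_5$. An input entry starts with one of the additions of height $k$ that read it, and is passed on to the others before the computation begins. A \emph{wire} joins an operation to the operation that computed or passed on one of its operands. Every operation has $O(1)$ wires. On a network, \Seg{} sends one word for each wire whose ends lie on different processors, and sends nothing else.

Group the operations into $18k+1$ \emph{classes}: one for the multiplications, and one for each height and each of the $18$ additions of a gadget. Let $W_t$ be the size of class $t$.

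Fix a segment $J$ of the list. A subproblem is \emph{private} if all its operations, including those of its descendants, lie in $J$. A \emph{task} is a maximal private subproblem. The operations of $J$ outside the tasks are \emph{shared}. They are additions in gadgets of non-private subproblems.

\begin{lemma}\label{lem:seg}
Let $J$ be a segment of $x\ge1$ operations.
\begin{enumerate}
\item[(a)] At each height, at most two non-private subproblems meet $J$ and there are at most $14$ tasks. The sum of $4^h$ over the tasks, where $h$ is the height, is $O(x^\theta)$.
\item[(b)] $J$ has $O(x^\theta)$ shared operations.
\item[(c)] $O(\min\{x,W-x\}^\theta)$ wires have exactly one end in $J$.
\item[(d)] $J$ has $xW_t/W\pm O(1+kW_t/W)$ operations of class $t$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\alpha$ and $\beta$ be the first and last positions of $J$, and let $y=\beta-\alpha+1$. No position is empty, so $y\le x$.

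(a) A subproblem whose positions lie strictly between $\alpha$ and $\beta$ is private. So the range of a non-private subproblem that meets $J$ contains $\alpha$ or $\beta$. There are at most two such ranges at each height. A task is either the root or a child of one of these subproblems. A task of height $h$ has $7^h\le x$, that is, $4^h\le x^\theta$, and the sum over the heights is geometric.

(b) Let $h_0=\lceil\log_7x\rceil$ and $g=\lceil\log_2x\rceil$. By (a), there are $O(4^{h_0})=O(x^\theta)$ shared operations of height at most $h_0$. Gadgets of height at least $2g$ lie at multiples of $2^g$. The interval $[\alpha,\beta]$ contains at most one such multiple, hence at most two such gadgets. For any other height $h$, it meets at most $x/b_h+2$ windows, and
\[
\sum_{h_0<h<2g}\Big(\frac{x}{b_h}+2\Big)=O\big(x(4/7)^{h_0}+g\big)=O(x^\theta).
\]

(c) A wire with exactly one end in $J$ either ends at a shared operation or carries an entry of an operand or of the result of a task. Each such entry accounts for $O(1)$ wires. By (a) and (b), the total is $O(x^\theta)$. Each of these wires also has exactly one end in one of the at most two segments that form the complement of $J$. This gives $O((W-x)^\theta)$.

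(d) Class $t$ has exactly one operation in each window of a tiling of $[0,7^k)$ by windows of length $7^k/W_t$. For the multiplications, take windows of length $1$. So $J$ has $yW_t/7^k\pm O(1)$ operations of class $t$. Summing over $t$ gives $x=yW/7^k\pm O(k)$. Eliminating $y$ proves the claim.
\end{proof}

\subsection{Execution with Arbitrary Loads}\label{sec:exec}

\begin{lemma}[\cite{FLPR,BDHS}]\label{lem:seq}
Sequential depth-first Strassen solves a subproblem of height $h$ in $O(4^h)$ contiguous words of workspace, with $O(1+4^h/L+7^h/(LZ^{\omg/2-1}))$ cache misses.
\end{lemma}

In Morton order this follows from $Q(h)\le7Q(h-1)+O(1+4^h/L)$, together with $Q(h)=O(1+4^h/L)$ once $4^h$ is below a small constant times $Z$.

Order the classes as follows: the encoding classes from height $k$ down to $1$, the multiplications, and the decoding classes from height $1$ up to $k$. Within a height, a partial sum precedes the sum that uses it. Every operation then depends only on earlier classes. The execution has one \emph{step} per class, with a barrier after each step. The steps whose classes have height at most $h$ form an interval $I_h$, and $I_0\subset I_1\subset\dots\subset I_k$.

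Suppose the segment of processor $v$ has $a_t$ operations of class $t$, of which $a'_t$ are shared. In step $t$, processor $v$ first executes these $a'_t$ shared operations. It then executes $a_t-a'_t$ operations from its tasks, stopping early only if no task is available. A task of height $h$ is available from the start of $I_h$ until it is finished. The processor always works on the available task of least height, with ties broken in a fixed order. Each task follows the order of Lemma~\ref{lem:seq}, and may be suspended and resumed.

This is the earliest-deadline-first rule. It lets a processor keep the pace of a breadth-first execution while running its tasks depth-first.

\begin{theorem}\label{thm:exec}
For any positive integer loads with sum $W$ and any numbering of the processors, \Seg{} computes $AB$, processor $v$ executes exactly $w_v$ operations, and
\[
T_p^{\max}\le\max_v\frac{w_v}{s_v}+O\Big(\frac{\log n}{s_{\min}}\Big).
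\]
In the shared-memory model of Section~\ref{sec:model}, it uses $O(\sum_vw_v^\theta)$ space and, without knowing the caches, incurs
\[
O\Big(\frac{w_v}{L_vZ_v^{\omg/2-1}}+\frac{w_v^\theta}{L_v}+\log^2n\Big)
\]
cache misses on processor $v$. On a network, $v$ is the source or destination of $O(w_v^\theta)$ words and needs $O(w_v^\theta)$ words of memory for its segment.
\end{theorem}

\begin{proof}
\para{Correctness}
We claim that every task of height $h$ is finished by the end of $I_h$. Otherwise it is available throughout $I_h$. Its owner then spends $\sum_{t\in I_h}(a_t-a_t')$ operations on tasks of height at most $h$. This sum counts all non-shared operations of height at most $h$ in the segment, so it is at least the total size of those tasks. They are therefore all finished, a contradiction.

The operands of a task of height $h$ come from the input or from shared operations executed before $I_h$. Its result is needed only after $I_h$. Shared operations run in the order of their classes. Hence all dependencies are respected.

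\para{Balanced computation}
The loads are exact by construction. By Lemma~\ref{lem:seg}(d), step $t$ lasts at most
\[
\frac{W_t}{W}\max_v\frac{w_v}{s_v}+\frac{O(1+kW_t/W)}{s_{\min}} .
\]
Summing over the $18k+1$ steps gives the time bound.

\para{Balanced communication}
The word count is Lemma~\ref{lem:seg}(c). For the cache bound, fix a processor and drop the index $v$. A \emph{batch} is the set of its shared operations in one class and one subproblem. A \emph{job} is a batch or a task. By Lemma~\ref{lem:seg}(a), there are $O(1)$ jobs of each height.

First charge each job as if it ran without interruption, starting with an empty cache and writing back its results at the end. Positions increase with $e$, so a batch covers consecutive values of $e$ and scans $O(1)$ contiguous arrays. By Lemma~\ref{lem:seg}(b), all batches together cost $O(w^\theta/L+k)$. By Lemmas~\ref{lem:seg}(a) and~\ref{lem:seq}, all tasks together cost $O(w/(LZ^{\omg/2-1})+w^\theta/L+k)$.

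It remains to charge the interruptions. The \emph{period} of a job runs from its first operation to its last. Batches are never interrupted and tasks have fixed priorities, so any two periods are nested or disjoint. Suppose the accesses of a period touch $F$ distinct lines. A replacement policy can vacate $\min\{F,Z/L\}$ lines when the period starts, serve the period within them, and restore them when it ends. The period then costs no more than it would with an empty cache of its own, and the interrupted job pays $O(F)$ extra transfers. Apply this rule to every period. The ideal cache does at least as well.

For the batches, the values of $F$ sum to $O(w^\theta/L+k)$. The period of a task of height $h$ contains only jobs of height at most $h$. A job of height $g$ uses $O(1)$ contiguous regions of $O(4^g)$ words. So this period has $F=O(4^h/L+h+1)$, and the sum over the tasks is $O(w^\theta/L+k^2)$.

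\para{Space}
Each shared operation needs $O(1)$ words, and each task of height $h$ needs $O(4^h)$. Lemma~\ref{lem:seg}(a) and (b) give the bounds.
\end{proof}

\begin{corollary}\label{cor:equal}
On any number $p\le W$ of identical unit-speed processors, \Seg{} with loads $\lfloor W/p\rfloor$ and $\lceil W/p\rceil$ takes time $W/p+O(\log n)$ and space $O(p^{1-\theta}n^2)$. Each processor incurs
\[
O\Big(\frac{n^{\omg}}{pLZ^{\omg/2-1}}+\frac{n^2}{Lp^{\theta}}+\log^2n\Big)
\]
cache misses.
\end{corollary}

\para{Discussions}
The last term is absorbed whenever $L\log^2n=O(n^2/p^\theta)$, in particular when $p,L\le n$. In that range the corollary contains the time, space and cache bounds of \cite{TangGao}. No schedule with loads $w_v$ finishes before $\max_vw_v/s_v$, so the time in Theorem~\ref{thm:exec} is optimal up to its additive term.

\subsection{Numbering the Processors of an Arbitrary Network}\label{sec:number}

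Let $z^*$ be a processor that minimizes $\sum_vw_vd(v,z^*)$. Put $H=\lceil\log_{49}W\rceil$ and $q_j=49^{-j}$. Give each processor $v$ a set of $w_v$ \emph{tokens}.
\begin{enumerate}
\item For $0\le j<H$, mark each token at level $j$ with probability $q_j$, independently over all tokens and levels. Let $U_j$ consist of $z^*$ and the processors with a token marked at level $j$. Let $U_H=\{z^*\}$. Note that $U_0$ contains all processors.
\item Form a tree on the pairs $(j,z)$ with $z\in U_j$. For $j<H$, the parent of $(j,z)$ is $(j+1,z')$, where $z'$ is a member of $U_{j+1}$ nearest to $z$.
\item Number the processors in the order in which a depth-first traversal visits the pairs $(0,v)$.
\end{enumerate}
This takes $O(p^2\log n)$ distance look-ups.

\begin{theorem}\label{thm:upper}
For every network and all positive integer loads with sum $W$, the expected cost of \Seg{} under this numbering is $O(\Phi)$, with an absolute constant. In particular, some numbering has cost $O(\Phi)$.
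\end{theorem}

\begin{proof}
\para{Outline}
By the invariant, a tree edge with load $x$ below it is crossed by $O(x^\theta)$ words. We bound the resulting sum by the distances from the processors to the sets $U_j$, and bound those distances by $\Phi$.

\para{More details}
Let $x_{j,z}$ be the total load of the processors below $(j,z)$. These processors are numbered consecutively, so together they own a segment. By the triangle inequality, a wire is no longer than the tree path between its ends. Lemma~\ref{lem:seg}(c) therefore bounds the cost by $O(\Gamma)$, where
\[
\Gamma=\sum_{j<H}\sum_{z\in U_j}x_{j,z}^\theta\,d(z,U_{j+1}).
\]
Let $\gamma=16/49$, so that $\gamma^j=16^jq_j=q_j^{1-\theta}$. Considering the cases $x\le49^j$ and $x>49^j$ gives
\begin{equation}\label{eq:split}
x^\theta\le16^j+\gamma^jx .
\end{equation}
Put $R_j=\sum_vw_v\,\E\,d(v,U_j)$. We treat the two terms of \eqref{eq:split} in turn.

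For the first term, $z^*$ contributes nothing because it lies in $U_{j+1}$. Every other member of $U_j$ has a marked token. Levels $j$ and $j+1$ are independent, so
\[
\E\sum_{z\in U_j}16^jd(z,U_{j+1})\le16^jq_jR_{j+1}=\gamma^jR_{j+1}.
\]

For the second term, let $y_0(v),\dots,y_{H-1}(v)$ be the edge lengths on the path from $(0,v)$ to the root. This term contributes $\sum_vw_v\sum_j\gamma^jy_j(v)$. By the triangle inequality,
\[
y_j(v)\le d(v,U_{j+1})+\sum_{i<j}y_i(v).
\]
Multiply by $\gamma^j$ and sum over $j$. Since $\gamma/(1-\gamma)=16/33<1/2$, we get
\[
\sum_j\gamma^jy_j(v)\le2\sum_j\gamma^jd(v,U_{j+1}).
\]
The two terms together give
\begin{equation}\label{eq:gamma}
\E\,\Gamma\le\frac3\gamma\sum_{j=1}^H\gamma^jR_j .
\end{equation}

List the tokens by their distance from $v$. The $m$-th one is at distance $d_m(v)$. For $1\le j<H$, conditioning on the first marked token gives
\[
\E\,d(v,U_j)\le\sum_{m=1}^Wq_j(1-q_j)^{m-1}d_m(v)+e^{-q_jW}d(v,z^*).
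\]
For fixed $a>0$ and all $y>0$ we have $\sum_jq_j^ae^{-q_jy}=O(y^{-a})$, as one sees by splitting the sum at $q_j=1/y$. Use this with $(a,y)=(2-\theta,m)$ and with $(a,y)=(1-\theta,W)$. Also use $(1-q_j)^{m-1}\le e^{1-q_jm}$ and, for the top level, $\gamma^H\le W^{\theta-1}$. We obtain
\[
\sum_{j=1}^H\gamma^jR_j=O\Big(\Phi+W^{\theta-1}\sum_vw_vd(v,z^*)\Big).
\]
Finally, $z^*$ is at least as good as the owner of a random token, and $m^{\theta-2}\ge W^{\theta-2}$ for $m\le W$. Hence
\begin{equation}\label{eq:median}
\sum_vw_vd(v,z^*)\le\frac1W\sum_vw_v\sum_{m=1}^Wd_m(v)\le W^{1-\theta}\Phi .
\end{equation}
With \eqref{eq:gamma}, this gives $\E\,\Gamma=O(\Phi)$.
\end{proof}

\para{Discussions}
The cost bound also holds if the input and output must follow a prescribed layout with $O(n^2w_v/W)$ entries on each processor $v$. Moving all entries between that layout and $z^*$ costs $O(\Phi)$ by \eqref{eq:median}. A segment of $x$ operations holds $O(1+x/b_k)=O(x^\theta)$ input and output entries. So moving them between $z^*$ and our layout along the tree costs $O(\Gamma)$.

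The quantity $\Gamma$ is the objective of concave-cost network design \cite{Gilbert}, also known as single-sink buy-at-bulk \cite{GMM} or branched transport \cite{Xia}. Constant-factor approximations of the best tree are known \cite{GMM,GKR}, and our hierarchy of random samples follows \cite{GKR,ThorupZwick}. What we need in addition is the comparison with $\Phi$, because $\Phi$ bounds every schedule from below, whether or not it comes from a tree.

\subsection{A Matching Lower Bound}

Fix any schedule. For operations $u$ and $u'$, write $d(u,u')$ for the distance between their processors. Let $\ell(u)$ be the largest distance from $u$ to an operation that reads its result, or $0$ if there is none. The result of $u$ has to travel that far, however it is relayed or multicast. So the cost of the schedule is at least
\[
\Lambda=\sum_u\ell(u).
\]

For a gadget $G$, consider its eight decoding additions and the seven operations that produce its entries of $M_1,\dots,M_7$. Let $\delta(G)$ be the largest distance between two of these $15$ operations.

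The dependencies among them form a connected graph, because the four sums use the index sets $\{1,4,5,7\}$, $\{1,2,3,6\}$, $\{3,5\}$ and $\{2,4\}$. Every edge of this graph starts at one of the seven producers or at one of the four partial sums. A simple path uses at most two edges at each vertex. So $\delta(G)$ is at most twice the sum of $\ell$ over these $11$ operations. An operation is among the $11$ for at most one gadget. Hence
\begin{equation}\label{eq:delta}
\sum_G\delta(G)\le2\Lambda .
\end{equation}

The first lemma says that in a cheap schedule the multiplications of a subproblem lie close together. Let $\Delta_h$ be the expected distance between two independent uniformly random multiplications of a uniformly random subproblem of height $h$.

\begin{lemma}\label{lem:mix}
$\sum_{h=1}^k7^{k-h}4^h\Delta_h\le38\Lambda$.
\end{lemma}

\begin{proof}
Let $\delta_g$ be the mean of $\delta(G)$ over the gadgets of height $g$. Choose a uniformly random multiplication $o_0$, and let $P_g$ be the subproblem of height $g$ that contains it. We define operations $o_1,\dots,o_h$ such that $o_g$ produces an entry of the result of $P_g$. The entry produced by $o_{g-1}$ is read by exactly one gadget $G_g$ of $P_g$. Let $o_g$ be a uniformly random one of the four final sums of $G_g$.

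The index of the entry produced by $o_g$ is determined by $g$ independent choices of a quadrant. It is therefore uniform and independent of $o_0$. It follows that $G_g$ is uniform among the gadgets of height $g$, and
\[
\E\,d(o_0,o_h)\le\delta_1+\dots+\delta_h .
\]
Given $P_h$, the operations $o_0$ and $o_h$ are independent. So we may join two independent multiplications of $P_h$ through a common $o_h$, which gives $\Delta_h\le2(\delta_1+\dots+\delta_h)$. Since $\sum_{h\ge g}(4/7)^h\le\frac73(4/7)^g$,
\[
\sum_h7^{k-h}4^h\Delta_h\le\frac{14}3\sum_g7^{k-g}4^g\delta_g=\frac{56}3\sum_G\delta(G).
\]
Now apply \eqref{eq:delta}.
\end{proof}

A schedule may fill the load of a processor with additions alone. The second lemma ties all operations to nearby multiplications.

\begin{lemma}\label{lem:walk}
There is a random map $\mu$ from operations to multiplications such that
\[
\sum_u\E\,d(u,\mu(u))\le102\Lambda
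\]
and $\sum_u\Pr[\mu(u)=o]\le22$ for every multiplication $o$.
\end{lemma}

\begin{proof}
Start one random walk at each operation $u$. A walk stops when it is at a multiplication, which we call $\mu(u)$. All counts below are expectations, and both inductions run from height $k$ downward.

An encoding addition $u$ produces an entry of an operand of a child subproblem. If the child is a multiplication, the walk moves there. Otherwise it moves to a uniformly random one of the additions that read this entry in the child's gadget. An entry of a diagonal quadrant is read by three of these additions, and any other entry by two. Every encoding addition reads at least one diagonal entry. By induction, an encoding addition is visited at most $1+(\frac13+\frac12)\cdot6=6$ times. A move from $u$ has length at most $\ell(u)$, so these walks have total length at most $6\Lambda$.

A decoding addition belongs to one of the four sums of its gadget. The walk chooses one of the two or four terms $M_r$ of that sum uniformly and moves to the operation that produces it. We claim that at most $9$ walks arrive at any operation in this way. By induction, at most $9+3=12$ walks leave a sum, since a sum has at most three additions. Each $M_r$ occurs in at most two sums, and at most one of them has only two terms. So its producer receives at most $(\frac12+\frac14)\cdot12=9$ walks. Thus at most $48$ moves start in a gadget $G$, each of length at most $\delta(G)$. By \eqref{eq:delta}, these walks have total length at most $96\Lambda$.

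A multiplication receives its own walk, at most $2\cdot6$ encoding walks, and at most $9$ decoding walks.
\end{proof}

\begin{theorem}\label{thm:lower}
On every network, every schedule of Strassen's algorithm with loads $w_v$ and no recomputation has cost $\Omega(\Phi)$, with an absolute constant. This holds even if all processors receive the inputs for free.
\end{theorem}

\begin{proof}
For an operation $u$, let $d_m(u)$ be the $m$-th smallest of the $W$ distances $d(u,u')$. If $v$ executes $u$, this equals $d_m(v)$. So
\[
\Phi=\sum_u\sum_{m=1}^Wm^{\theta-2}d_m(u),
\]
and $d_1(u)=0$. We split the range of $m$ and show that $\Phi=O(\Lambda)$.

Consider $7^{h-1}<m\le7^h$, where $1\le h\le k$. Here $m^{\theta-2}\le(4/49)^{h-1}$. For a multiplication $o$, let $r_h(o)$ be its mean distance to the $7^h$ multiplications of the subproblem of height $h$ that contains it. Then $\sum_or_h(o)=7^k\Delta_h$. The $7^h$ smallest distances from $u$ sum to at most the distances from $u$ to any $7^h$ distinct operations. So, for every value of $\mu(u)$,
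\[
\sum_{m\le7^h}d_m(u)\le7^h\big(d(u,\mu(u))+r_h(\mu(u))\big).
\]
Take expectations and sum over $u$. By Lemma~\ref{lem:walk}, this range of $m$ contributes at most
\[
\frac{49}4\Big(\frac47\Big)^h\big(102\Lambda+22\cdot7^k\Delta_h\big)
\]
to $\Phi$. By Lemma~\ref{lem:mix}, the sum over $h$ is $O(\Lambda)$.

The range $m>7^k$ contributes at most $(4/49)^k\sum_{u,u'}d(u,u')$. Join $u$ to $u'$ through $\mu(u)$ and $\mu'(u')$, where $\mu'$ is an independent copy of $\mu$. Lemma~\ref{lem:walk} gives
\[
\sum_{u,u'}d(u,u')\le2W\cdot102\Lambda+22^2\cdot49^k\Delta_k .
\]
Since $W\le7^{k+1}$, this range contributes $O(\Lambda+4^k\Delta_k)$, which is $O(\Lambda)$ by Lemma~\ref{lem:mix}.
\end{proof}

\begin{corollary}\label{cor:cut}
In any schedule without recomputation, a set of nodes with total load $x$ exchanges $\Omega(\min\{x,W-x\}^\theta)$ words with the other nodes.
\end{corollary}

\begin{proof}
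By symmetry, assume $1\le x\le W/2$. Let $d$ be $1$ across the cut and $0$ within each side. Every processor $v$ in the set has $d_m(v)=1$ for $x<m\le2x$. So $\Phi\ge x^2(2x)^{\theta-2}=\Omega(x^\theta)$.
\end{proof}

\para{Discussions}
By Theorems~\ref{thm:exec}, \ref{thm:upper} and~\ref{thm:lower}, any schedule on any network can be replaced by \Seg{} with the same loads. The cost grows by at most a constant factor, and the arithmetic time by at most an additive $O(\log n/s_{\min})$. This includes schedules that save communication by giving little work to distant processors.

Bounds for a single cut, such as Corollary~\ref{cor:cut}, are essentially the expansion bounds of \cite{BDHS,Scaling}. Proving them by routing paths through the computation graph is the method of Scott, Holtz and Schwartz \cite{Scott}, and Lemma~\ref{lem:mix} builds on that idea. The new point is that the paths are measured in an arbitrary metric and all scales are added. This is possible because a gadget of height $g$ is charged by the scales $h\ge g$ with geometrically decreasing weights.

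\subsection{Extension to Link Congestion}

Now let the network be a connected undirected graph on $N$ nodes whose links have positive bandwidths. The \emph{traffic} of a link is the number of words that cross it during the whole execution. The \emph{congestion} is the largest ratio of traffic to bandwidth. Words may be split fractionally among routes. The lower bounds above remain valid, since they use only that delivering the result of $u$ costs at least $\ell(u)$.

\begin{lemma}[\cite{HHR}, improving \cite{Racke02}]\label{lem:hhr}
For every such graph there is a rooted tree, whose leaves are the nodes of the graph, with the following property. Suppose that, for the leaf set $S$ of every subtree, the total demand between $S$ and its complement is at most $\kappa$ times the bandwidth of that cut. Then all demands can be routed with congestion $O(\kappa\log^2N\log\log N)$.
\end{lemma}

\begin{theorem}\label{thm:links}
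The following hold, where all comparisons are with schedules that have the same loads and no recomputation.
\begin{enumerate}
\item[(a)] On a tree with a depth-first numbering, the traffic of \Seg{} on every link is within an absolute constant of the least possible traffic on that link.
\item[(b)] Consider a mesh or torus of fixed dimension $D$ with equal sides, unit bandwidths, and $p$ nodes, where $2\le p\le W$. Let every node have load $\lfloor W/p\rfloor$ or $\lceil W/p\rceil$. The optimal congestion is
\[
\Theta\big(n^2/p^\theta+n^2/p^{1-1/D}\big),
\]
and \Seg{} attains it. The constants depend only on $D$.
\item[(c)] Every graph has an order of its nodes under which, for all $n$ and all loads, \Seg{} has congestion within a factor $O(\log^2N\log\log N)$ of optimal.
\item[(d)] For every schedule on every graph, there is a distribution over numberings and routings under which the expected traffic of \Seg{} on each link is at most an absolute constant times that schedule's traffic on the link.
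\end{enumerate}
\end{theorem}

\begin{proof}
(a) Each link separates a set of consecutively numbered processors from the rest. Compare Lemma~\ref{lem:seg}(c) with Corollary~\ref{cor:cut}.

(b) For the lower bound, apply Corollary~\ref{cor:cut} to a single node, which has at most $2D$ links. Then apply it to a slab of $\lfloor p^{1/D}/2\rfloor$ consecutive layers. This cut has $O(p^{1-1/D})$ links and load $\Omega(W)$ on each side.

For the upper bound, recursively halve every side of length at least two, as evenly as possible. This gives a tree of boxes, and the sides of a box differ by at most one. Number the nodes depth-first in this tree. Route each word along its tree path, spreading it uniformly over each box on the way.

Consider a box whose sides are $\Theta(r)$. By Lemma~\ref{lem:seg}(c), $F=O((r^DW/p)^\theta)$ words move between it and its at most $2^D$ children. Each pair of nodes in the box exchanges $O(F/r^{2D})$ of these words. Route them by correcting one coordinate at a time. A link is then used by $O(r^{D+1})$ pairs, so it carries
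\[
O(F/r^{D-1})=O\big((W/p)^\theta\,r^{1-D(1-\theta)}\big)
\]
words. A link lies in at most one box at each depth, and $r$ decreases geometrically from $p^{1/D}$ to $1$. The exponent of $r$ is nonzero, because $1/(1-\theta)\approx3.48$ is not an integer. The sum over the depths is therefore dominated by its first or last term. These terms are $O(n^2/p^{1-1/D})$ and $O(n^2/p^\theta)$.

(c) Order the nodes depth-first in the tree of Lemma~\ref{lem:hhr}, and let $\kappa^*$ be the optimal congestion. If the leaf set of a subtree has load $x$, then $O(\min\{x,W-x\}^\theta)$ words of \Seg{} have exactly one end in it. By Corollary~\ref{cor:cut}, this is $O(\kappa^*)$ times the bandwidth of the cut. Apply Lemma~\ref{lem:hhr}.

(d) We use the duality between distance and congestion, as in \cite{Racke08}. Let $f$ be the traffic vector of the given schedule. Let $K$ be the convex hull of the finitely many traffic vectors of \Seg{}, over all numberings and all routings along simple paths. Let $c$ be the ratio of the constants in Theorems~\ref{thm:upper} and~\ref{thm:lower}.

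Suppose that no $y\in K$ satisfies $y\le cf$. A separating hyperplane gives link lengths $\pi\ge0$ with $\pi\cdot y>c\,\pi\cdot f$ for all $y\in K$. Let $d$ be the shortest-path distance under $\pi$. The given schedule has cost at most $\pi\cdot f$. By the two theorems, some numbering with shortest-path routing has $\pi\cdot y\le c\,\pi\cdot f$. This is a contradiction.
\end{proof}

\para{Discussions}
The numbering in (a) uses neither the bandwidths nor the loads, and the constant does not grow with the depth of the tree. Lower bounds of the kind in (b) are due to Ballard et al.\ \cite{Contention}; our contribution there is the matching algorithm. The bisection term dominates for $D\le3$. For $D\ge4$, no link needs to carry asymptotically more words than one processor of a flat machine must exchange. Part (d) bounds the expected traffic of each link, and does not bound the expected congestion.

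\section{Concluding Remarks}

\para{More Related Works}
Network-oblivious algorithms \cite{NetObl} aim at portability across hierarchical machines with identical processors. Hu, Koutris and Blanas \cite{Hu} give bounds that adapt to a given tree network for set intersection, Cartesian product and sorting. Stout \cite{Stout} studies matrix multiplication, including fast multiplication over rings, on fine-grained three-dimensional meshes. Bilardi and De Stefani \cite{BDS} extend the memory-dependent lower bound for Strassen's algorithm to schedules with recomputation.

\para{Conclusions}
One list of the operations of Strassen's algorithm gives an exactly balanced, cache-oblivious partition for every load vector. After a suitable numbering of the processors, its distance-weighted communication is optimal up to an absolute constant on every network. For this algorithm and this measure, with uncapped local memories and no recomputation, this answers the question of \cite{BDHS} about arbitrary architectures.

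Several questions remain. We do not treat capped memories in a network or count messages, so the latency conjecture of \cite{TangGao} is not addressed. Our congestion bounds count words over the whole execution and are not bounds on completion time. On general graphs they leave a polylogarithmic gap. We have not evaluated the algorithm experimentally.

\end{document}
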